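# One Induction for Deciding if a Set of Independencies Has a Causal Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl gave an algorithm that takes a list $M$ of conditional independence statements, closed under the graphoid axioms, and finds a directed acyclic graph (dag) whose d-separations are exactly $M$ whenever there is one. Its correctness rests on two theorems that are usually proved separately: dags with the same skeleton and vee structures are equivalent, and d-separation is sound for graphoids. We obtain both from one short induction, which removes nodes in the order of one dag while reading separations in another. The resulting correctness proof is self-contained.

## 1 Introduction

A dag explains a set of observed independencies when it displays all of them and no others. The algorithm of [Verma and Pearl, 1992] decides whether such an explanation exists by building a single candidate and testing it. Two theorems justify this. One candidate is enough because of the *equivalence theorem*, by which the skeleton and vee structures of a dag determine its d-separations [Verma and Pearl, 1990], [Frydenberg, 1990]. A short test is enough because of the *soundness theorem*, by which all the d-separations of a dag follow from one statement per node [Verma and Pearl, 1988].

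The equivalence theorem has been proved in several ways. [Verma and Pearl, 1992] choose an active path that is minimal in two respects, and use one induction on its head-to-head nodes and another on the paths descending from them. [Frydenberg, 1990] and [Andersson et al., 1997] work with moral graphs of ancestral sets. The simplest route we know uses the covered edge reversals of [Chickering, 1995]; see also [Kočka et al., 2001]. There one finds a covered edge on which the two dags disagree, shows that reversing it preserves acyclicity and vee structures, shows that it preserves d-separation, and iterates. A recent generalization to mixed graphs appears in [Meek and Sadeghi, 2026]. After any of these arguments, the soundness theorem is still needed.

This paper shows that the equivalence theorem needs no argument of its own. The induction that proves soundness can be run along one dag while the separations are read in a second, at the cost of two one-line observations about the neighbors of a sink. No edge is reversed, no graph is moralized, and no path is carried from one dag to the other.

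Several ingredients are borrowed. The induction on the last node, with its closing use of contraction, is that of [Verma and Pearl, 1988, Theorem 2]. Enlarging the two sides of a separation is a familiar device from moral graph arguments; compare [Lauritzen et al., 1990]. The walk form of d-separation is standard [Shachter, 1998], and the procedure we use for Phase 2 is due to [Dor and Tarsi, 1992]. Our contribution is the direct proof for two dags (Lemma 3.3), which we have not seen elsewhere.

### 1.1 Problem

The input is a graphoid $M$ over a finite set $U$ of variables. The task is to return a dag consistent with $M$, or to report correctly that there is none.

### 1.2 Definitions

We write unions by juxtaposition. A *dependency model* is a set of statements $I(A,B|C)$, with $A,B,C$ disjoint subsets of $U$. Statements with $A$ or $B$ empty belong to every model by convention. A *graphoid* (today usually called a semi-graphoid) is a model closed under the following rules.

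| Axiom | Rule |
|---|---|
| symmetry | $I(X,Y\mid Z)\Rightarrow I(Y,X\mid Z)$ |
| decomposition | $I(W,XY\mid Z)\Rightarrow I(W,Y\mid Z)$ |
| weak union | $I(W,XY\mid Z)\Rightarrow I(W,X\mid YZ)$ |
| contraction | $I(W,Y\mid Z)\wedge I(W,X\mid YZ)\Rightarrow I(W,XY\mid Z)$ |

A *walk* in a dag $D$ is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. An interior occurrence of a node is *head-to-head* if the edges before and after it both point to it. The walk is *$C$-active* if each interior occurrence is head-to-head exactly when its node lies in $C$.

The model $M(D)$ consists of the *d-separations* of $D$: the statements $I(A,B|C)$ for which no $C$-active walk joins $A$ to $B$. This agrees with the definition by paths (Remark A.1). The dag $D$ is *consistent* with $M$ if $M=M(D)$, and $M$ is *dag-isomorphic* if some dag is consistent with it.

Order the nodes of $D$ so that parents precede children. Write $U_a$ for the predecessors of $a$ and $\pi(a)$ for its parents. The statements
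$$I(a,\;U_a\setminus\pi(a)\mid\pi(a)),\qquad a\in U,$$
form a *causal list* of $D$.

The *skeleton* of a graph is its underlying undirected graph. A *vee structure* is a configuration $a\to b\leftarrow c$ with $a$ and $c$ distinct and nonadjacent. An *extension* of a partially directed graph is a dag obtained by directing its undirected edges without creating a new vee structure.

### 1.3 Overview

Section 2 recalls the algorithm. Section 3 derives its correctness from two lemmas, one routine and one central, both proved in the Appendix. Section 4 bounds the running time, and Section 5 covers the original version of Phase 2.

## 2 The DAG Construction Algorithm

### Phase 1

1. For each pair $a,b$, record a set $S(a,b)$ such that $I(a,b|S(a,b))\in M$. If there is none, join $a$ and $b$ by an edge.
2. For each nonadjacent pair $a,c$ and each common neighbor $b\notin S(a,c)$, direct $a\to b\leftarrow c$.
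3. FAIL if an edge has received both directions or there is a directed cycle. Otherwise call the resulting graph $G$.

### Phase 2

Find an extension $D$ of $G$, or FAIL if there is none. To do so, start with $H=G$ and repeat the following until $H$ is empty.

1. Choose a node $v$ of $H$ such that, in $H$, no arrow leaves $v$ and any two nonadjacent neighbors of $v$ both point to $v$. FAIL if there is no such node.
2. Enter the edges of $H$ at $v$ into $D$, all directed toward $v$, and delete $v$ from $H$.

### Phase 3

1. Test whether $M\subseteq M(D)$.
2. Choose one causal list of $D$ and test whether $M$ contains it.
3. Return $D$ if both tests pass. Otherwise FAIL.

## 3 Correctness

**Theorem 3.1** [Verma and Pearl, 1992] *Let $M$ be a graphoid. However its choices are made, the algorithm returns a dag consistent with $M$ if $M$ is dag-isomorphic, and fails otherwise.*

The proof uses the following two lemmas.

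**Lemma 3.2** *For every dag $D$, the model $M(D)$ is a graphoid and contains every causal list of $D$.*

**Lemma 3.3** *Let $D$ and $E$ be dags with the same skeleton and vee structures. A graphoid that contains a causal list of $D$ contains $M(E)$.*

Taking $E=D$ in Lemma 3.3 gives the soundness theorem. Taking the graphoid to be $M(D)$ will give the equivalence theorem.

### Phase 1

**Lemma 3.4** *Let $E$ be a dag.*

1. *Two nodes $a,b$ are nonadjacent iff $I(a,b|S)\in M(E)$ for some $S$.*
2. *If $I(a,c|S)\in M(E)$ and $b$ is adjacent to both $a$ and $c$, then $a\to b\leftarrow c$ iff $b\notin S$.*

**Proof:** A single edge is always an active walk. If $a,b$ are nonadjacent and $b$ precedes $a$ in the ordering of a causal list, then Lemma 3.2 and decomposition give $I(a,b|\pi(a))$. Part 2 restates the fact that the walk $a,b,c$ is not $S$-active. □

**Corollary 3.5** *$M(D)=M(E)$ iff $D$ and $E$ have the same skeleton and vee structures.*

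**Proof:** Necessity follows from Lemma 3.4. For sufficiency, Lemmas 3.2 and 3.3 give $M(E)\subseteq M(D)$, and the roles of $D$ and $E$ can be exchanged. □

Thus a dag is consistent with a dag-isomorphic $M$ exactly when it has the skeleton and vee structures that Lemma 3.4 reads from $M$, whichever separating sets are used. This is the content of Lemmas 3.1 and 3.3 of [Verma and Pearl, 1992].

If $M=M(E)$, then by Lemma 3.4 Phase 1 builds the skeleton of $E$ and directs precisely the arrows that lie in vee structures of $E$. So it does not fail, and $E$ is an extension of $G$.

### Phase 2

Suppose the procedure finishes. Then $D$ keeps the arrows of $G$. Each arrow of $D$ points to the endpoint that was deleted first, so $D$ is acyclic. If $a\to v\leftarrow c$ is a vee structure of $D$, then $a$ and $c$ were in $H$ when $v$ was chosen, so it is a vee structure of $G$. Hence $D$ is an extension.

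Conversely, suppose $G$ has an extension $E$. At every stage $H$ is an induced subgraph of $G$, and any sink of the corresponding induced subgraph of $E$ qualifies as $v$. So the procedure finishes.

### Phase 3

If both tests pass, the first gives $M\subseteq M(D)$, and the second gives $M(D)\subseteq M$ by Lemma 3.3. Conversely, if $M=M(D)$, both tests pass by Lemma 3.2.

**Proof of Theorem 3.1:** We have just seen that any dag returned is consistent with $M$. Now suppose $M=M(E)$ for some dag $E$. Phase 1 produces a graph $G$ that has $E$ as an extension, so Phase 2 finds an extension $D$. The two extensions share their skeleton and vee structures, so $M(D)=M$ by Corollary 3.5. Phase 3 therefore returns $D$. □

## 4 Complexity Analysis

Let $n=|U|$. A direct implementation takes $O(|M|n^2+n^3)$ steps in Phase 1 and $O(n^4)$ in Phase 2. A d-separation can be tested in $O(n^2)$ steps by a graph search whose states record a node and whether it was entered through an arrowhead. Phase 3 thus takes $O(|M|n^2)$ steps, and the whole algorithm is polynomial in $|M|$ and $n$. We have not tried to optimize these bounds.

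## 5 Extensions and Improvements

Theorem 3.1 holds with any Phase 2 that finds an extension whenever one exists and fails otherwise. [Verma and Pearl, 1992] use an exhaustive backtracking search through the orientations of $G$, pruned by four rules. That search qualifies, because no rule discards an extension:

1. If $a\to b-c$ with $a,c$ nonadjacent, then $b\to c$, to avoid a new vee structure.
2. If $a\to b\to c$ and $a-c$, then $a\to c$, to avoid a cycle.
3. If $a\to d\leftarrow c$ is a vee structure and $b$ has undirected edges to $a,c,d$, then $b\to d$. Otherwise acyclicity forces the new vee structure $a\to b\leftarrow c$.
4. If $d\to a-b-c-d$ with $b,d$ nonadjacent, then $a\to b$ by the first rule. Also $c\to b$, since otherwise acyclicity forces the new vee structure $b\to c\leftarrow d$.

The proof therefore covers the algorithm in its original form as well. The question of whether backtracking can be avoided in such a search is treated in [Meek, 1995], and plays no part here.

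## Appendix: Proof of Lemmas

**Lemma 3.2** *For every dag $D$, the model $M(D)$ is a graphoid and contains every causal list of $D$.*

**Proof:** The verification is standard. Symmetry and decomposition are immediate. Take a walk from $W$ to $XY$ that is $Z$-active or $YZ$-active, and stop it at its first node in $XY$. Its interior now avoids $Y$, so it is both $Z$-active and $YZ$-active. This gives the contrapositives of weak union and contraction.

Suppose a $\pi(a)$-active walk leads from $a$ to $U_a\setminus\pi(a)$. Its second node is not a parent of $a$, since that occurrence would be interior and not head-to-head. So it starts along an arrow out of $a$. It ends at a predecessor of $a$, so it cannot follow the arrows throughout. Its first head-to-head node is then both a descendant and a parent of $a$, contradicting acyclicity. □

**Lemma 3.3** *Let $D$ and $E$ be dags with the same skeleton and vee structures. A graphoid $M$ that contains a causal list of $D$ contains $M(E)$.*

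**Proof:** We use induction on $|U|$, the case $U=\emptyset$ being trivial. Let $v$ be the last node of the list, and let $F$ consist of $v$ and its neighbors. Since $v$ is a sink of $D$, two facts hold in $E$.

- (i) If $a,b\in F$ are distinct and nonadjacent, then $a\to v\leftarrow b$, because this is a vee structure of $D$.
- (ii) If $v\to x\leftarrow y$, then $y\in F$, because no vee structure of $D$ has an arrow out of $v$.

From here on, arrows and walks are those of $E$, and "active" means $C$-active.

Let $I(A,B|C)\in M(E)$. By decomposition in $M$, we may assume that it is *maximal*: no node can be added to $A$ or to $B$ without leaving $M(E)$.

Let a prime denote the deletion of $v$. A $C'$-active walk of $E'$ is an active walk of $E$, so $I(A',B'|C')\in M(E')$. The induction hypothesis, applied to $D'$, $E'$ and the statements of $M$ that do not mention $v$, gives
$$I(A',B'|C')\in M. \tag{1}$$
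If $v\notin ABC$ we are done, so assume $v\in ABC$.

*Step 1: $F$ misses $A$ or $B$.* Nodes $a\in F\cap A$ and $b\in F\cap B$ would be nonadjacent, so $a\to v\leftarrow b$ by (i). If $v\in C$, this walk is active. If $v\in AB$, one of its edges joins $A$ to $B$. Both are impossible. By symmetry we may assume $F\cap B=\emptyset$, so that $v\in AC$ and $B'=B$.

*Step 2: $F\subseteq AC$.* Otherwise, as $E$ is acyclic, some $x\in F\setminus AC$ has no parent in $F\setminus AC$. This $x$ is a neighbor of $v$ and lies outside $ABC$. By maximality there are active walks $\alpha$ from $A$ to $x$ and $\beta$ from $x$ to $B$.

Suppose $x\to v$. If $v\in A$, prefix $v\leftarrow x$ to $\beta$. If $v\in C$, insert $x\to v\leftarrow x$ between $\alpha$ and $\beta$. Either way an active walk joins $A$ to $B$, a contradiction.

Suppose $v\to x$. The concatenation of $\alpha$ and $\beta$ is not active and $x\notin C$, so the junction is head-to-head. Thus $\beta$ begins with $x\leftarrow y$, and $y\in F$ by (ii). In particular $y\notin B$, so this occurrence of $y$ is interior to $\beta$. It is not head-to-head, so $y\notin C$. The rest of $\beta$ is an active walk from $y$ to $B$, so $y\notin A$. Hence $y$ is a parent of $x$ in $F\setminus AC$, again a contradiction.

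*Step 3: restore $v$.* The last statement of the causal list is $I(v,U\setminus F\mid F')$. Since $F'\subseteq A'C'$ and $B\subseteq U\setminus F$, decomposition and weak union give $I(v,B|A'C')\in M$. Symmetry and contraction combine this with (1) to give $I(A'v,B|C')\in M$. If $v\in A$, this is $I(A,B|C)$. If $v\in C$, it yields $I(A,B|C)$ by weak union. □

**Remark A.1 (walks and paths)** For completeness we recall why the two standard definitions of d-separation agree. Call a walk *open* if every head-to-head occurrence has a directed path, possibly of length zero, to $C$, and every other interior occurrence lies outside $C$. The definition in [Verma and Pearl, 1992] forbids open paths from $A$ to $B$.

An open path becomes an active walk if, at each head-to-head node outside $C$, we insert a round trip along a shortest directed path to $C$.

Conversely, an active walk is open. It reduces to an open path, because cutting out the part between two occurrences of a node $x$ keeps a walk open. Only the merged occurrence needs checking, and only when it is interior. If it is not head-to-head, then one of the original two was not, so $x\notin C$. If it is head-to-head, then the original walk entered the first occurrence through an arrowhead. By acyclicity it could not follow arrows from there all the way back to $x$, so it followed them, for zero or more steps, to a head-to-head occurrence. Hence $x$ has a directed path to $C$.
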